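# The speed limit of Bayesian optimisation via density-ratio estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation via density-ratio estimation (BORE) chooses queries with a classifier that separates the best fraction $\gamma$ of past observations from the rest. Work on the method has concentrated on improving this classifier. We ask how fast *any* algorithm can be if it learns only through such labels. For noise-free convex objectives in dimension $d$ and $\gamma\le 1/2$, we show that reaching accuracy $\Delta$ takes $(1/\Delta)^{\Theta(\gamma\sqrt d)}$ evaluations in the worst case, up to a factor polynomial in $d$, $\log(1/\Delta)$ and $1/\gamma$. The lower bound covers every acquisition rule and batch strategy, even if a perfect classifier is supplied for free. The cost comes from the quantile rule: capping the rank of the threshold makes the complexity polynomial in $d$ and $\log(1/\Delta)$. For quasi-convex objectives the exponent rises to order $\gamma d$, which batch BORE attains when given a perfect classifier.

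## 1 Introduction

Bayesian optimisation usually relies on a regression model of the objective. The tree-structured Parzen estimator (TPE) [1] and BORE [2] solve a classification problem instead. An observation is labelled positive if it does not exceed the empirical $\gamma$-quantile of all observations so far, and new queries go where positive labels appear likely.

Oliveira, Tiao and Ramos [3] gave regret bounds for this approach, and introduced an optimistic variant, BORE++, and a batch variant. Their theorems keep the threshold fixed, whereas their benchmark experiments recompute it from the data. They point out the difficulty of analysing a moving threshold, which recent work also leaves open [4].

Before analysing a particular classifier, one can ask what the labels permit. Is there *any* classifier, with any rule for turning it into queries, that makes BORE efficient on easy problems? Convex objectives are a natural test, since polynomially many function values suffice to minimise them [5].

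We show that the answer is negative, and we determine the optimal exponent up to absolute constants. Labels say nothing about the order of points below the threshold, and the threshold passes a level only once a fraction $\gamma$ of the entire history lies below it. A budget of $T$ evaluations therefore allows only about $\gamma^{-1}\log T$ stages of discovery. We prove that order $\sqrt d$ stages per halving of the error are necessary, and we give an algorithm for which they suffice. The optimal simple regret is thus $T^{-\Theta(1/(\gamma\sqrt d))}$. Finally, we compare this limit with the exact rate of the batch sampler of [3].

## 2 Background

We minimise a continuous function $f$ over a known convex body $\mathcal X\subset\mathbb R^d$, observing $y_t=f(x_t)+\epsilon_t$ for $t\le T$. Performance is measured by the simple regret
$$r_T^*:=\min_{t\le T}f(x_t)-f^*,\qquad f^*:=\min_{\mathcal X}f .$$
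Our main interest is the noise-free case, which is also the setting of the global optimisation benchmarks in [3].

### 2.1 Quantile labels

Fix a non-decreasing sequence of integer ranks $1\le k_t\le t$. After round $t$, the threshold $\tau_t$ is the $k_t$-th smallest of $y_1,\dots,y_t$, and the labels are
$$z_{t,s}:=\mathbb I[y_s\le\tau_t],\qquad s\le t .$$
BORE uses $k_t=\lceil\gamma t\rceil$ with $\gamma\in(0,1)$. Our lower bounds depend on the ranks through
$$H_T:=\sum_{t=1}^T\frac1{k_t}\ \ge\ \max\{1,\log T\}.$$
For BORE, $H_T\le\gamma^{-1}\log(eT)$.

An algorithm is **label-based** if each query is a measurable function of a random seed and all labels issued so far. Computation and memory are unrestricted. This includes BORE, BORE++, their batch versions and the original TPE, with any model, loss or initial design.

An algorithm is **oracle-aided** if, after round $t$, it also receives $\tau_t$, the values $\max\{y_s,\tau_t\}$ for $s\le t$, and the entire function $\max\{f,\tau_t\}$. Without noise, it therefore knows the perfect classifier $\pi^*(x)=\mathbb I[f(x)\le\tau_t]$. Every label-based algorithm is a special case.

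### 2.2 Objectives

Let $\mathcal C(\mathcal X)$ be the class of continuous convex functions $\mathcal X\to[0,1]$. Let $\mathcal Q_d$ be the class of 1-Lipschitz functions on $[0,1]^d$ whose sublevel sets are convex and whose level sets have volume zero. We write $\mathcal S_d:=\{x\ge0:\sum_jx_j\le1\}$ for the simplex, $B(x,r)$ for a closed Euclidean ball, and $\|u\|_\Sigma:=(u^{\mathsf T}\Sigma u)^{1/2}$.

## 3 Limits of the BORE framework

Our lower bounds use random objectives that reveal themselves one level at a time. Let $\mathfrak F_0\subset\mathfrak F_1\subset\cdots$ be finite $\sigma$-algebras, and let $b_i=b_0\beta^i$ with $b_0>0$ and $\beta\in(0,1)$. A random objective with $f^*=0$ is a **ladder** if, for all $i\ge0$:

- **(L1)** the function $\max\{f,b_i\}$ is $\mathfrak F_i$-measurable;
- **(L2)** $\mathbb P(f(x)\le b_{i+1}\mid\mathfrak F_i)\le1/8$ for every $x\in\mathcal X$.

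**Lemma 1.** *Let $f$ be a ladder, $n:=\lceil2H_T\rceil$ and $\eta:=(b_{2n-1}-b_{2n})/2$. Suppose that the seed and noise are independent of $f$ and its filtration, and that $|\epsilon_t|\le\eta$. Then every oracle-aided algorithm has $r_T^*>b_{3n}$ with probability at least $2/3$.*

*Proof.* Condition on the seed and the noise. For $0\le i\le n$, put $c_i:=b_{2i}+\eta$. Let $t_i$ be the first $t\le T$ with $\tau_t\le c_i$, or $\infty$ if there is none.

The time $t_i$, together with $x_t$ and $\max\{y_t,c_i\}$ for $t\le\min\{t_i,T\}$, is $\mathfrak F_{2i}$-measurable. This follows by induction on $t$ from (L1) and
$$\max\{y_t,c_i\}=\max\big\{\max\{f(x_t),b_{2i}\}+\epsilon_t,\ c_i\big\}.$$
These censored values decide whether $\tau_t\le c_i$. If $\tau_t>c_i$, they and $\max\{f,b_{2i}\}$ determine all the feedback, and hence the next query.

Suppose $i<n$ and $t_i\le T$. By minimality of $t_i$, at most $k_{t_i}$ of the first $t_i$ observations are at most $c_i$. Let $S_i$ count those among them that are also at most $c_{i+1}$. Each counted point has $f(x_t)\le b_{2i+2}+2\eta\le b_{2i+1}$. Set $W_i:=S_i/k_{t_i}$, and $W_i:=0$ if $t_i=\infty$. Then (L2) gives $\mathbb E W_i\le1/8$.

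If $t_{i+1}\le T$, counting observations at most $c_{i+1}$ gives $k_{t_{i+1}}\le S_i+t_{i+1}-t_i$. Therefore
$$\sum_{t_i<t\le t_{i+1}}\frac1{k_t}\ \ge\ \frac{t_{i+1}-t_i}{k_{t_{i+1}}}\ \ge\ 1-W_i .$$
So $t_n\le T$ implies $\sum_{i<n}W_i\ge n-H_T\ge n/2$. By Markov's inequality, this has probability at most $1/4$.

On the event $t_n=\infty$, all $T$ queries are determined by $\mathfrak F_{2n}$. Since $\{f(x)\le b_i\}\in\mathfrak F_i$, iterating (L2) gives $\mathbb P(f(x)\le b_{3n}\mid\mathfrak F_{2n})\le8^{-n}$. The probability that $t_n=\infty$ and $r_T^*\le b_{3n}$ is thus at most $T8^{-n}\le(e/64)^{H_T}<1/12$. ∎

Constructing ladders in the two classes gives our first result. The remaining proofs are in the appendix.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $d,T\ge1$, a rank sequence, and one of these classes with its value of $\Delta_T$:*

| Class | $\Delta_T$ |
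|---|---|
| $\mathcal C(\mathcal S_d)$ | $\exp(-CH_T/\sqrt d)$ |
| $\mathcal C([0,1]^d)$ | $d^{-1}\exp(-CH_T/\sqrt d)$ |
| $\mathcal Q_d$ | $24^{-1}\exp(-CH_T/d)$ |

*Fix any law for the noise sequence with $|\epsilon_t|\le\Delta_T/d$, including zero noise. For every oracle-aided algorithm, there is an objective in the class on which $r_T^*>\Delta_T$ with probability at least $2/3$.*

With BORE's ranks, guaranteeing accuracy $\Delta$ on $\mathcal C(\mathcal S_d)$ with probability $2/3$ therefore requires
$$T\ \ge\ e^{-1}(1/\Delta)^{\gamma\sqrt d/C}.\tag{1}$$
Even $\Delta=1/2$ requires $\exp(\Omega(\gamma\sqrt d))$ evaluations. In any fixed dimension, including $d=1$, worst-case convergence is at best polynomial in $T$.

Conditioning on $\max_t|\epsilon_t|\le\Delta_T/d$ extends the theorem, with probability $0.6$, to Gaussian noise of standard deviation at most $\Delta_T/(d\sqrt{2\log(20T)})$. There is no conflict with the guarantees in [3]. Those assume a fixed threshold and involve a Lipschitz constant of the inverse noise distribution function, which diverges as Gaussian noise vanishes.

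## 4 Attaining the limit

A centre-of-gravity method needs order $d\log(1/\Delta)$ cuts. Moving the threshold once per cut would give an exponent of order $\gamma d$. We now show that the smaller exponent in (1) is attainable from labels alone.

### 4.1 Holding the threshold in place

Evaluating one point $a$ sufficiently often pins the threshold at $f(a)$. We call $a$ the *incumbent*. The label of a further query $x$, which we call a *probe*, then tells us whether $f(x)\le f(a)$.

Probes are cheap, but each change of incumbent multiplies the size of the dataset by about $1/(1-\gamma)$. The aim is therefore to use few incumbents.

### 4.2 The method of tilted centres

The method maintains a log-concave density on the current sublevel set:
$$p_n(x)\propto e^{-\langle\theta_n,x\rangle}\,\mathbb I[x\in K_n].$$

**Algorithm 1.** Set $\theta_0:=0$ and $K_0:=\mathcal X$. For $n=1,\dots,N$:

1. Sample from $p_{n-1}$ to obtain estimates $\hat\mu,\hat\Sigma$ of its mean and covariance. For $n>1$, probes decide membership in $K_{n-1}$.
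2. Make $a_n:=\hat\mu+U_n$ the incumbent, where $U_n$ is a small random perturbation.
3. Use probes to estimate the direction $w$ of a subgradient at $a_n$.
4. Set $\theta_n:=\theta_{n-1}+w/(2\|w\|_{\hat\Sigma})$ and $K_n:=\{x\in\mathcal X:f(x)\le f(a_n)\}$.

Each step makes one of two kinds of progress. Either the incumbent's regret falls by a fraction of order $1/\sqrt d$, or all near-optimal points lie order $\sqrt d$ standard deviations from $a_n$, as measured along $-w$. In the second case, the tilt multiplies their density by $e^{\Omega(\sqrt d)}$. Each case can occur only $O(\sqrt d\log(1/\Delta))$ times, and the algorithm never needs to know which one occurred.

**Theorem 2.** *Let $\mathcal X$ be any convex body, $\Delta\in(0,1/2]$ and $N:=\lceil1300\sqrt d\log(1/\Delta)\rceil$. There is a quantity $P$, bounded by a universal polynomial in $d$ and $\log(1/\Delta)$, such that the following holds without noise. A label-based algorithm achieves $r_T^*\le\Delta$ with probability at least $2/3$ on every $f\in\mathcal C(\mathcal X)$, using:*

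1. *$T\le\gamma^{-1}P(1-\gamma)^{-N}$ evaluations if $k_t=\lceil\gamma t\rceil$;*
2. *$T\le\gamma^{-1}P$ evaluations if $k_t=\min\{\lceil\gamma t\rceil,\bar k\}$, for a suitable cap $\bar k\le P$.*

For $\gamma\le1/2$, we have $(1-\gamma)^{-N}\le4^{\gamma N}=(1/\Delta)^{O(\gamma\sqrt d)}$, which matches (1). On both the simplex and the cube, the optimal simple regret as $T\to\infty$ is therefore $T^{-\Theta(1/(\gamma\sqrt d))}$, with absolute constants in the exponent.

The second part identifies the cause of this cost. Binary labels suffice for efficient optimisation once the threshold's rank stops growing with the history.

## 5 Batch BORE

Batch BORE [3] aims to draw each batch from $\ell(x)=p(x\mid y\le\tau)$ under a uniform prior. Without noise, and with a perfect classifier and exact inference, this is the uniform distribution on $\{f\le\tau\}$. We call the resulting oracle-aided algorithm *ideal batch BORE*. Its first batch is uniform on $\mathcal X$.

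**Proposition 3.** *Fix $\gamma\in(0,1)$ and a batch size $M$. Suppose that the level sets of $f$ have volume zero, and let $V(y):=\operatorname{vol}\{f\le y\}/\operatorname{vol}\mathcal X$. After $T=nM$ evaluations, ideal batch BORE satisfies*
$$\log V\Big(\min_{t\le T}y_t\Big)=-\gamma^{-1}\log T+O_{\mathbb P}(1),$$
*where the law of the remainder does not depend on $f$.*

Thus $T$ evaluations are worth about $T^{1/\gamma}$ evaluations of random search. For $f\in\mathcal Q_d$, shrinking the cube towards a minimiser gives $V(f^*+r)\ge(r/\sqrt d)^d$ for $r\le\sqrt d$. Hence $r_T^*=O_{\mathbb P}(T^{-1/(\gamma d)})$. By Theorem 1, no oracle-aided algorithm improves this exponent by more than a constant factor on $\mathcal Q_d$.

For the convex function $f(x)=\max_jx_j$ on the cube, $V(r)=r^d$, so the rate $T^{-1/(\gamma d)}$ is exact. On convex objectives, sampling from $\ell$ therefore loses a factor of order $\sqrt d$ in the exponent against Algorithm 1.

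## 6 Related work

The closest analyses of BORE give upper bounds for a fixed threshold [3] or for regression targets [4]. Hashimoto, Yadlowsky and Duchi [6] obtain linear convergence by repeated classification, with the threshold at the median of the *latest batch*. Theorem 1 shows that a quantile of the whole history cannot serve the same purpose. Some TPE implementations use capped or square-root ranks [7], and our bound applies to these through $H_T$. It does not cover methods that weight positive examples by their values [8].

Lower bounds for comparison-based optimisation allow linear convergence [9]. We are not aware of an earlier lower bound that exploits the running quantile. Hiding successive affine pieces of a convex function is Nemirovski's idea from parallel optimisation [10], where Bubeck et al. [11] proved a lower bound of nearly $\sqrt d$ rounds. Those constructions hide each piece from a limited number of queries. Ours hides it exactly, at every scale and for any budget.

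Algorithm 1 combines sampled centres [12] with exponential densities [13] and a multiplicative-weights potential, as also used in [6]. Iteration counts of order $\sqrt d$ are familiar from annealing and path following [13, 14], which use the objective's values. Here all comparisons are against an incumbent whose value never increases. Our subgradient routine adapts random local linearisation [5] and gradient-direction estimation from comparisons [15]. Proposition 3 is a batch version of calculations known from percentile selection rules [16] and nested sampling [17].

## 7 Conclusion

The running quantile limits BORE independently of its classifier. For noise-free convex objectives, the optimal convergence exponent has order $1/(\gamma\sqrt d)$, and capping the threshold's rank removes the obstruction.

These are worst-case results with large constants, the hard objectives are non-smooth, and Algorithm 1 is not intended for practical use. The optimal exponents for smooth objectives, and the transition to noise large enough to reveal values below the threshold, remain open.

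## Appendix A: Proofs

### A.1 Auxiliary results

The results in this subsection are used only for Theorem 2. The first two are known.

**Lemma A.1** ([18, Section 5]). *A real log-concave random variable $Z$ with mean 0 and variance 1 has density at most 1, and $\mathbb P(|Z|\ge t)\le e^{1-t}$ for $t\ge0$.*

The tail bound gives $\mathbb E e^{|Z|/2}\le2e^{1/2}$. The density bound and $\mathbb EZ=0$ give $\operatorname{ess\,sup}Z\ge1/2$. Applying the latter in every direction, a log-concave density with mean $\mu$, covariance $\Sigma$ and closed support $K$ satisfies
$$\mu+\tfrac12\Sigma^{1/2}B(0,1)\subset K.\tag{2}$$

**Lemma A.2** (rounding and sampling [13, 19]). *Suppose we are given a membership oracle for a convex body $K$, balls $B(z,r)\subset K\subset B(z,R)$, a vector $\theta$ and $\omega\in(0,1)$. One can sample within total variation distance $\omega$ of the density proportional to $e^{-\langle\theta,x\rangle}\mathbb I[x\in K]$, with a number of oracle calls polynomial in $d$, $1/\omega$, $\log(R/r)$ and $\log(2+R\|\theta\|)$.*

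For the next lemma, let $e_1,\dots,e_d$ be the standard basis and define
$$G_h(a):=\sum_{j=1}^d\big[f(a+he_j)+f(a-he_j)-2f(a)\big].$$

**Lemma A.3.** *Let $0<h\le\varrho$ and $0<\xi\le L$. Let $f$ be convex and $L$-Lipschitz within distance $h$ of an axis-parallel cube of side $2\varrho$.*

1. *For $a$ uniform in the cube, $G_h(a)\ge0$ and $\mathbb EG_h(a)\le dLh^2/\varrho$.*
2. *For $a$ in the cube, a subgradient $g$ at $a$, and $\|u\|_1\le h$,*
$$0\le f(a+u)-f(a)-\langle g,u\rangle\le G_h(a).\tag{3}$$
3. *If $G_h(a)\le\xi h/2$, then $O(d\log(2L/\xi))$ probes against $a$ yield $w\ne0$ such that $\|g-\kappa w\|\le3d^2\xi$ for some $\kappa\ge0$.*

*Proof.* Non-negativity follows from convexity. Along a coordinate line, the integral of the second difference telescopes to two integrals of first differences over intervals of length $h$. It is therefore at most $2Lh^2$. Dividing by $2\varrho$ and summing over coordinates proves part 1.

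The middle expression in (3) is convex and non-negative in $u$. It is at most $G_h(a)$ at each vertex $\pm he_j$, which proves part 2.

For part 3, *test* a vector $u$ with $\|u\|_1\le2$ by probing $a+hu/2$. By (3), the answer certifies either $\langle g,u\rangle\le\xi$ or $\langle g,u\rangle\ge-\xi$.

First test each $e_i$. After reflecting coordinates, we may assume $g_i\ge-\xi$ for all $i$. Next run a knock-out tournament using $d-1$ tests of the form $e_i-e_j$. Its winner $j$ satisfies $g_i\le g_j+d\xi$ for all $i$.

For each $i\ne j$, the interval $[l,r]=[0,1]$ now satisfies
$$lg_j-d\xi\le g_i\le rg_j+d\xi .$$
Testing $e_i-\frac{l+r}2e_j$ halves the interval and preserves these inequalities. Stop when $r-l\le\xi/L$, and set $w_i:=l$. With $w_j:=1$ and $\kappa:=\max\{g_j,0\}$, every coordinate of $g-\kappa w$ is at most $(d+2)\xi$ in absolute value. ∎

### A.2 Proof of Theorem 1

We construct a ladder for each class and apply Lemma 1, using $n\le3H_T$.

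**Convex objectives, $d\ge196$.** Set $\alpha:=7/\sqrt d\le1/2$, $\rho:=1-\alpha$ and $b_i:=\rho^{2i-1}$. Draw $j_0,j_1,\dots$ successively, each uniformly among the indices in $\{1,\dots,d\}$ not used in the preceding $\lfloor d/2\rfloor$ draws. Let $\mathfrak F_i$ be generated by $j_0,\dots,j_{i-1}$. For $x\in[0,1]^d$, define
$$v_i:=\sum_{s<i}\alpha\rho^se_{j_s},\qquad g_i(x):=\alpha^{-1}\rho^i(v_{i+1}-x)_{j_i},$$
$$f(x):=\max\Big\{0,\ \sum_jx_j-1,\ \sup_{i\ge0}g_i(x)\Big\}.$$
This function is convex and Lipschitz. Since $\|v_i\|_1=1-\rho^i$, the point $\lim_iv_i$ lies in $\mathcal S_d$, and $f$ vanishes there.

To check (L1), we show that
$$g_i\le\max\Big\{b_i,\ \max_{s<i}g_s\Big\}.\tag{4}$$
Write $g_i(x)=\rho^{2i}+u$, where $u:=\alpha^{-1}\rho^i(v_i-x)_{j_i}$. If $u\le\alpha\rho^{2i}$, then $g_i(x)\le(1+\alpha)\rho^{2i}\le b_i$.

Otherwise $u>\alpha\rho^{2i}>0$. As $x\ge0$, the index $j_i$ has been used before, most recently at some step $s$, and $i-s\ge d/2$. Hence $\rho^{s-i}\ge e^{\alpha d/2}\ge1+1/\alpha$, and
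$$g_s(x)=\rho^{s-i}u\ge u+u/\alpha>g_i(x).$$
This proves (4). By induction, its right-hand side also bounds every $g_{i'}$ with $i'\ge i$, which gives (L1). Since $g_0\le1$ and $b_1\le1$, it also gives $f\le1$ on the simplex and $f\le d$ on the cube.

To check (L2), suppose $f(x)\le b_{i+1}=\rho^{2i+1}$. The inequality $g_i(x)\le b_{i+1}$ reads
$$(x-v_i)_{j_i}\ge\alpha^2\rho^i.\tag{5}$$
If a coordinate $j$ of $x-v_i$ is negative, then $j$ was last used at some step $s<i$, and
$$(v_i-x)_j=\alpha\rho^{-s}g_s(x)\le\alpha\rho^{2i+1-s}.$$
Distinct coordinates have distinct $s$, so the negative parts of $x-v_i$ sum to at most $\rho^i$. Also $\sum_j(x-v_i)_j\le b_{i+1}+\rho^i\le2\rho^i$. Consequently
$$\sum_j\max\{(x-v_i)_j,0\}\le3\rho^i.\tag{6}$$
Condition (6) is $\mathfrak F_i$-measurable. When it holds, at most $3/\alpha^2$ choices of $j_i$ satisfy (5), out of at least $d/2$ equally likely choices. The conditional probability is at most $6/49<1/8$, proving (L2).

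Finally, $\rho\ge4^{-\alpha}$ gives $b_{3n}\ge\rho^{18H_T}\ge\exp(-175H_T/\sqrt d)$.

**Convex objectives, $d<196$.** Let $I_0:=[0,1]$. Choose $I_{i+1}$ uniformly among the 32 equal closed subintervals of $I_i$, and let $\mathfrak F_i$ be generated by $I_0,\dots,I_i$. Put
$$g_i(x):=2^{-i-1}\operatorname{dist}(x_1,I_{i+1}),\qquad f:=\sup_{i\ge0}g_i,\qquad b_i:=64^{-i}.$$
Then $f$ is Lipschitz and convex, takes values in $[0,1]$, and has minimum zero on either domain.

The triangle inequality gives $g_i\le(g_{i-1}+b_i)/2$, with $g_{-1}:=0$. This implies (4), and hence (L1). If $f(x)\le b_{i+1}$, then $\operatorname{dist}(x_1,I_{i+1})\le32^{-i-1}$. At most 4 of the 32 choices allow this, proving (L2). Here $b_{3n}\ge64^{-9H_T}\ge\exp(-525H_T/\sqrt d)$.

In both convex constructions, we divide $f$ and the levels by $d$ when the domain is the cube.

**Quasi-convex objectives.** Set $\beta:=24^{-1/d}$ and $b_i:=\beta^i/24$. Start from the box $[0,1]^d$. At step $i\ge0$, split the current box along coordinate $j(i):=1+(i\bmod d)$ into 24 equal slabs, and keep one uniformly at random. Let $J_i$ be its projection on that coordinate, of length $w_i=24^{-\lfloor i/d\rfloor-1}\ge b_i$. Let $\mathfrak F_i$ be generated by $J_0,\dots,J_{i-1}$. Define
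$$\psi(u):=\beta\min\{u,1\}+(1-\beta)(1-e^{-u}),$$
$$g_i(x):=b_i\,\psi\big(\operatorname{dist}(x_{j(i)},J_i)/w_i\big),\qquad f:=\sup_{i\ge0}g_i .$$

On $[0,\infty)$, the function $\psi$ is strictly increasing and 1-Lipschitz, with $\psi(0)=0$, $\psi(1)>\beta$ and $\psi<1$. Thus $f$ is quasi-convex and 1-Lipschitz. It vanishes only at the common point of the boxes, and each positive level set lies in finitely many hyperplanes. So $f\in\mathcal Q_d$.

Since $g_i\le b_i$, (L1) holds. If $f(x)\le\beta b_i$, then $\operatorname{dist}(x_{j(i)},J_i)<w_i$. At most 3 of the 24 choices allow this, proving (L2). Here $b_{3n}\ge24^{-1-9H_T/d}$.

**Conclusion.** Take $C=525$. In every case $b_{3n}\ge\Delta_T$, and the ratio $\beta=b_{i+1}/b_i$ satisfies $1/\beta-1\ge2/d$. Hence $\eta\ge b_{2n}/d\ge\Delta_T/d$, and Lemma 1 applies. Its conclusion holds on average over the random objective, so it holds for at least one objective. ∎

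### A.3 Proof of Theorem 2

We first analyse Algorithm 1 with probes available, and then implement probes with labels.

By John's theorem, we may change coordinates affinely so that $B(0,1)\subset\mathcal X\subset B(0,d)$. Set
$$m:=320\sqrt d,\qquad \sigma:=\frac{\Delta}{4\,(1+2N+d\log(8d/\Delta))},\qquad L:=\frac8\sigma,\qquad \varrho:=\frac{\sigma}{8\sqrt d},$$
$$\zeta:=\frac{\Delta}{md},\qquad \xi:=\frac{\zeta}{3d^2},\qquad h:=\frac{\varrho\,\xi}{20NdL}.$$
The logarithm of each parameter is $O(\log(d/\Delta))$ in absolute value. We take $U_n$ uniform on $[-\varrho,\varrho]^d$, and use Lemma A.3 for step 3 of the algorithm.

Fix a minimiser $x^*$, and let
$$A:=(1-\Delta/2)x^*+(\Delta/2)\mathcal X .$$
Then $f\le f^*+\Delta/2$ on $A$, and $p_0(A)=(\Delta/2)^d$. Write $r_n:=f(a_n)-f^*$, $r_0:=1-f^*$ and $\delta_n:=r_{n-1}-r_n$.

We are done as soon as some $r_n\le\Delta$. Until then, and outside the failure events specified below, we maintain three properties:

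- **(I1)** $p_n\ge4^{-n}p_0$ on $A$;
- **(I2)** $\|\theta_n\|\le n/\sigma$;
- **(I3)** the algorithm knows a ball of radius $h/(4\sqrt d)$ inside $K_n$.

They hold for $n=0$. Assume them for $n-1<N$, and let $\mu,\Sigma$ be the mean and covariance of $p_{n-1}$.

**Step 1: the covariance is not degenerate.** The set $A$ contains a ball of radius $\Delta/2$. For any unit vector $u$, it therefore contains a ball of radius $\Delta/8$ on which $|\langle u,x-\mu\rangle|\ge\Delta/4$. By (I1) and Lemma A.1,
$$4^{-N}\Big(\frac\Delta{8d}\Big)^d\le\exp\Big(1-\frac{\Delta}{4\|u\|_\Sigma}\Big).$$
This gives $\Sigma\succeq\sigma^2I$. We also have $\Sigma\preceq d^2I$, because $\mathcal X\subset B(0,d)$.

**Step 2: the new incumbent.** By (I2), (I3) and Lemma A.2, polynomially many probes give estimates satisfying
$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le1/8,\qquad \Sigma\preceq\hat\Sigma\preceq4\Sigma,$$
except with probability $1/(10N)$. Indeed, take the empirical mean and twice the empirical covariance. In isotropic coordinates, Lemma A.1 bounds the fourth moments of the coordinates by an absolute constant. Chebyshev's inequality then shows that $\operatorname{poly}(d,N)$ independent samples suffice, each with total variation error $1/\operatorname{poly}(d,N)$.

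For every value of $U_n$, we have $\|U_n\|\le\sigma/8$, and so $\|a_n-\mu\|_{\Sigma^{-1}}\le1/4$. By (2),
$$a_n+\tfrac14\Sigma^{1/2}B(0,1)\subset K_{n-1}.\tag{7}$$
In particular, $\delta_n\ge0$ and $K_n\subset K_{n-1}$. Let $g$ be a subgradient at $a_n$. Since $f\le f(a_n)+\delta_n$ on the ellipsoid in (7), maximising $\langle g,x-a_n\rangle$ over that ellipsoid gives
$$\|g\|_\Sigma\le4\delta_n.\tag{8}$$

**Step 3: the direction and an inner ball.** By (7), $B(a_n,\sigma/4)\subset\mathcal X$ for every value of $U_n$. As $f$ is convex with values in $[0,1]$, it is $L$-Lipschitz within distance $\sigma/8$ of the cube $\hat\mu+[-\varrho,\varrho]^d$.

Lemma A.3 and Markov's inequality give $G_h(a_n)\le\xi h/2$, except with probability $1/(10N)$. We then obtain $w$ such that some $\tilde g=\kappa w$ with $\kappa\ge0$ satisfies $\|g-\tilde g\|\le\zeta$.

Suppose $r_n>\Delta$. Since $\langle g,a_n-x^*\rangle\ge r_n$, we have $\|g\|\ge\Delta/(2d)\ge160\zeta$, and so $\|\tilde g\|\ge159\zeta$. Put $h':=h/\sqrt d$. For $u\in B\big(-h'w/(2\|w\|),\,h'/4\big)$, we have $\|u\|_1\le h$, and (3) gives
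$$f(a_n+u)-f(a_n)\le-\|\tilde g\|h'/4+\zeta h'+\xi h/2<0 .$$
This establishes (I3).

Let $v:=\theta_n-\theta_{n-1}$. It is a positive multiple of $\tilde g$ with $1/4\le\|v\|_\Sigma\le1/2$. Step 1 then gives (I2).

**Step 4: progress.** Let $x\in A$. Then $x\in K_n$, and
$$\langle\tilde g,a_n-x\rangle\ge f(a_n)-f(x)-2d\zeta\ge r_n/4.\tag{9}$$
By (8) and $\Sigma\preceq d^2I$,
$$\|\tilde g\|_\Sigma\le4\delta_n+d\zeta\le4\delta_n+r_n/m.\tag{10}$$
The density at $x$ changes by the factor
$$\frac{p_n(x)}{p_{n-1}(x)}=\frac{e^{\langle v,a_n-x\rangle}}{\mathbb E_{X\sim p_{n-1}}\big[e^{\langle v,a_n-X\rangle}\,\mathbb I[X\in K_n]\big]}.$$
Since $\langle v,a_n-\mu\rangle\le1/8$ and $\|v\|_\Sigma\le1/2$, Lemma A.1 bounds the denominator by $e^{1/8}\cdot2e^{1/2}<4$. The numerator is at least 1 by (9). This proves (I1) and completes the induction.

Call step $n$ *long* if $\delta_n\ge r_n/m$, and *short* otherwise. In a short step, (9) and (10) give
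$$\langle v,a_n-x\rangle=\|v\|_\Sigma\,\frac{\langle\tilde g,a_n-x\rangle}{\|\tilde g\|_\Sigma}\ge\frac14\cdot\frac{r_n/4}{5r_n/m}=4\sqrt d .$$
Throughout $A$, the log-density therefore rises by at least $2\sqrt d$ in a short step, and falls by at most 2 in a long step.

**Step 5: counting.** The failure events have total probability at most $1/5$. Suppose that none occurs and that $r_1,\dots,r_N>\Delta$. Each long step has $r_{n-1}\ge(1+1/m)r_n$, and $r_0\le1$, so
$$N_{\rm long}\le2m\log(1/\Delta)=640\sqrt d\log(1/\Delta).$$
Since $p_N(A)\le1$ and $\Delta\le1/2$,
$$2\sqrt d\,N_{\rm short}-2N_{\rm long}\le d\log(2/\Delta)\le2d\log(1/\Delta).$$
These inequalities give $N\le1281\sqrt d\log(1/\Delta)$, contradicting the choice of $N$. With probability at least $4/5$, some incumbent thus has regret at most $\Delta$.

Until that happens, incumbent values are non-increasing, and each incumbent receives at most $Q=\operatorname{poly}(d,\log(1/\Delta))$ probes. We impose this limit on every run, and make an arbitrary admissible choice whenever a subroutine fails. Membership questions about points outside $\mathcal X$ are answered without an evaluation.

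**Step 6: probes from labels.** Set $\bar k:=NQ+1$. Compute $a_1$, which requires no evaluations, and evaluate it $t_0:=\lceil\bar k/\gamma\rceil$ times. Under either rank sequence, $k_t\ge\bar k$ from then on.

Phase $n$ consists of $R_n$ evaluations of $a_n$, followed by its $Q$ probes. Unused probes are spent at $a_n$. Let $t_n$ be the time at which the phase ends, and suppose that $R_n\ge k_{t_n}$.

As long as incumbent values are non-increasing, only probes can have values strictly below $f(a_n)$. At any probe time $t$ in phase $n$, there are at most $NQ<k_t$ such values. At least $R_n\ge k_t$ values equal $f(a_n)$. Hence $\tau_t=f(a_n)$, and the label $z_{t,t}$ answers the probe correctly.

It remains to choose $R_n$. For $k_t=\lceil\gamma t\rceil$, take
$$t_n:=\Big\lceil\frac{t_{n-1}+Q}{1-\gamma}\Big\rceil .$$
The integer $R_n=t_n-t_{n-1}-Q$ is then at least $\gamma t_n$, and so at least $k_{t_n}$. The total number of evaluations is
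$$t_N\le\big(t_0+N(Q+1)\big)(1-\gamma)^{-N}.$$
For the capped ranks, take $R_n:=\bar k$, which gives $t_N=t_0+N(\bar k+Q)$. Both bounds have the stated form. ∎

### A.4 Proof of Proposition 3

Call $-\log V(y)$ the *depth* of a value $y$. Since level sets have volume zero, a uniform point of $\{f\le\tau\}$ is deeper than $\tau$ by a standard exponential amount. Let $m_n:=\lceil\gamma nM\rceil$, and let $D_n$ be the depth of the threshold after $n$ batches. Set $m_0:=1$ and $D_0:=0$.

We claim that, given $D_0,\dots,D_n$, the excess depths of the $m_n-1$ points strictly below the threshold form an i.i.d. standard exponential sample. This is vacuous for $n=0$. The next batch enlarges the sample to size $m_n+M-1$, and the threshold moves to its $m_{n+1}$-th largest element, or stays put if $m_{n+1}=m_n+M$. Memorylessness preserves the claim and gives
$$D_{n+1}-D_n=\sum_{j=m_{n+1}}^{m_n+M-1}\frac{E_{n,j}}j,$$
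where the $E_{n,j}$ are independent standard exponentials. Likewise, the greatest depth after $n$ batches has the law of $D_n+\sum_{j<m_n}E_j'/j$, with further independent standard exponentials $E'_j$.

This law does not depend on $f$. Its variance is at most $\sum_{i\ge1}M/m_i^2+\sum_{j\ge1}j^{-2}<\infty$. Writing $\Lambda(k):=\sum_{1\le j<k}1/j$, its mean is
$$\sum_{i=0}^{n-1}\big[\Lambda(m_i+M)-\Lambda(m_{i+1})\big]+\Lambda(m_n)=\sum_{i=0}^{n-1}\big[\Lambda(m_i+M)-\Lambda(m_i)\big].$$
For $i\ge1$, the last summand equals $1/(\gamma i)+O(i^{-2})$. The mean is therefore $\gamma^{-1}\log T+O(1)$, and Chebyshev's inequality completes the proof. ∎
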